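# Gradient-Free Distributed Nash Equilibrium Seeking in Non-Smooth Monotone Games: Rates Governed by the Mean Network Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies Nash equilibrium seeking with non-smooth costs, where each player can only measure its own cost and exchange messages over a directed graph. Pang and Hu gave an asymptotic result for this problem under strict monotonicity. We propose a two-point gradient-free algorithm in which the players announce their actions in advance. It converges almost surely in merely monotone games on every strongly connected graph. For strongly monotone games with $N$ players and $n$-dimensional actions, the mean-square error after $k$ rounds is $O(N(n+\bar d)/k)$, where $\bar d$ is the mean distance between two players. Neither the diameter nor a spectral gap appears. We also prove lower bounds for all randomized algorithms. They show that this rate is optimal for scalar actions on several families of large networks, and that the rate $N\bar d/k$ of the gradient-based counterpart is optimal on every network when the actions have high dimension.

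**Index Terms**—Nash equilibrium seeking, non-smooth games, gradient-free methods, distributed algorithms, lower bounds.

## I. Introduction

Many networked systems consist of self-interested decision-makers whose costs depend on one another's actions. The Nash equilibrium (NE) is a natural operating point for such a system. It is hard to find when the players hear only from their neighbors and have no formula for their costs.

Most distributed NE seeking methods let each player estimate the action profile and evaluate a gradient at its estimate. The estimation error is then controlled by Lipschitz continuity of the game mapping, see for example [2], [3]. Non-smooth terms that depend on a player's own action are allowed in [4]. A discontinuous game mapping is treated in [5] by proximal steps, under a restricted monotonicity condition. These methods need gradients or proximal maps.

Other methods use cost values alone. The work in [6] obtains the mean-square rate $O(N^2n^2/k)$ with two-point feedback and a twice differentiable game mapping, and [7] handles delayed payoffs. In both, costs are observed at jointly played profiles and there is no network. For non-Lipschitz monotone mappings, [8] combines smoothing with Tikhonov regularization, but uses centralized first-order information.

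The closest work is that of Pang and Hu [1], which combines non-smooth costs, value measurements and a network. Its main result [1, Thm. 2] asserts almost sure convergence, without a rate, for scalar actions, a strictly monotone game and doubly stochastic weights. The analysis uses a Lipschitz constant of order $1/\mu$ and then lets the smoothing parameter $\mu$ vanish. In that limit, no fixed step-size meets the condition of the quantitative result [1, Thm. 4].

The role of the network is better understood in neighboring problems. Optimal rates for non-smooth distributed optimization are expressed through the diameter or a spectral gap [10]. For smooth cooperative problems, Tang, Ren and Li [9] relay time-stamped data and obtain an upper bound involving the *product* of the dimension and the root-mean-square distance. Lower bounds are known for smooth two-player saddle problems [11] and for variational inequalities with one uniform feedback delay [12]. We know of no matching bounds for non-smooth games on general graphs.

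This paper makes three contributions.

1. We obtain almost sure convergence of the actions under mere monotonicity. Doubly stochastic weights and Lipschitz continuity in the other players' actions, both assumed in [1], are not needed.
2. We prove the rate $O(N(n+\bar d)/k)$ under strong monotonicity, and an $O(k^{-1/2})$ gap bound under mere monotonicity. The dimension and the network enter additively, and no smoothness is used.
3. We prove matching lower bounds in the regimes stated in the abstract. They allow exact measurements and unlimited messages.

Several tools are borrowed. The oracle adapts [13], [14], the regularization follows [8], the relaying resembles [9], and the averaging argument is that of [19]. The hard games build on the construction for parallel optimization in [15], [16]. The new ingredients are the advance announcement of actions and a lower-bound argument that follows exact measurements through the network.

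Section II states the problem and Section III gives the algorithm. Section IV proves the upper and lower bounds. Section V works out examples, and Section VI concludes.

## II. Problem Formulation

### A. Notations

Norms are Euclidean, $\mathcal P_\Omega$ is the projection onto $\Omega$, and $t_+=\max\{t,0\}$. The probability simplex in $\mathbb R^j$ is $\Delta_j$. A profile is written $\mathbf x=(x_i,\mathbf x_{-i})$.

### B. Problem Definition

The players $\mathcal V=\{1,\dots,N\}$, $N\ge2$, are the nodes of a directed graph $\mathcal G$. Each link has a positive integer latency, which equals one in [1]. Let $d_{ji}$ be the length of a shortest path from $j$ to $i$. What player $j$ knows in round $k$ can be used by player $i$ in round $k+d_{ji}$, and no earlier. Put
$$\bar d=\frac1{N^2}\sum_{i,j}d_{ij},\qquad \tilde d=\Big(\frac1{N^2}\sum_{i,j}\sqrt{d_{ij}}\Big)^2\le\bar d .$$

Player $i$ chooses $x_i\in\Omega_i\subset\mathbb R^n$ and has a cost $f_i$ on $\Omega=\prod_j\Omega_j$. As in [1], it can measure $f_i$ at inputs of its choice.

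**Definition 1.** A profile $\mathbf x^\star\in\Omega$ is an NE if $x_i^\star$ minimizes $f_i(\cdot,\mathbf x^\star_{-i})$ over $\Omega_i$ for every $i$.

**Assumption 1.** The graph $\mathcal G$ is strongly connected.

**Assumption 2.** Each $\Omega_i$ is compact and convex, and contains the ball of radius $\varepsilon>0$ about the origin. Each $f_i$ is continuous on $\Omega$, and is convex and $D$-Lipschitz in $x_i$.

Let $R=\max_i\operatorname{diam}\Omega_i$. The game mapping is $\mathbf F(\mathbf x)=\prod_i\partial_{x_i}f_i(\mathbf x)$, with subdifferentials taken relative to $\Omega_i$. Thus $\mathbf x^\star$ is an NE exactly when $0\in\mathbf F(\mathbf x^\star)$.

**Assumption 3.** For some $\chi\ge0$, we have $\langle\mathbf v-\mathbf v',\mathbf x-\mathbf x'\rangle\ge\chi\|\mathbf x-\mathbf x'\|^2$ whenever $\mathbf v\in\mathbf F(\mathbf x)$ and $\mathbf v'\in\mathbf F(\mathbf x')$.

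The game is strongly monotone if $\chi>0$, and strictly monotone if the left side is positive for $\mathbf x\ne\mathbf x'$. When $\chi=0$, accuracy is measured by the usual dual gap
$$\operatorname{Gap}(\mathbf x)=\sup\{\langle\mathbf v,\mathbf x-\mathbf y\rangle:\ \mathbf y\in\operatorname{int}\Omega,\ \mathbf v\in\mathbf F(\mathbf y)\}\ge0 .$$

**Remark 1.** A game with compact convex action sets and continuous costs, each convex in the player's own action, has an NE [17]. For non-degenerate scalar action sets, the ball condition only fixes the origin. If the costs extend convexly beyond $\Omega_i$, then $\mathbf F$ is the ordinary game mapping plus the normal cone of $\Omega$, so it inherits each monotonicity property.

### C. Preliminaries

Partial subgradients at interior points have norm at most $D$. Applying Assumption 3 to interior points that differ in one block gives
$$\chi R\le2D. \tag{1}$$

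Fix $\mathbf x\in\Omega$ and $\mu\in(0,1)$. Let $\boldsymbol\zeta$ be uniform on the product of the $N$ balls of radius $\varepsilon$, and let $\xi$ be independent and uniform on the unit sphere of $\mathbb R^n$. Define $\mathbf p=(1-\mu)\mathbf x+\mu\boldsymbol\zeta$ and
$$g^i_\mu(\mathbf x)=n\,\frac{f_i((1-\mu)x_i+\mu\varepsilon\xi,\mathbf p_{-i})-f_i((1-\mu)x_i-\mu\varepsilon\xi,\mathbf p_{-i})}{2\mu\varepsilon}\,\xi. \tag{2}$$
Both measurements are taken inside $\Omega$. Unlike the oracle in [1], this one perturbs every block.

**Lemma 1.** Under Assumption 2, the following hold.

1. Almost surely, $\mathbf p\in\operatorname{int}\Omega$, $\|p_i-x_i\|\le\mu R$, and $\mathbf F(\mathbf p)$ has a single element $F(\mathbf p)$, with $\|F_i(\mathbf p)\|\le D$.
2. $\mathbb E[g^i_\mu(\mathbf x)]=\mathbb E[F_i(\mathbf p)]$.
3. $\|g^i_\mu(\mathbf x)\|\le nD$ and $\mathbb E\|g^i_\mu(\mathbf x)\|^2\le\kappa D^2$, where $\kappa=2n$.

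*Proof:* Part 1) follows from convexity of $\Omega$, almost everywhere differentiability of convex functions, and Fubini's theorem. For part 2), fix $\mathbf p_{-i}$, apply the divergence theorem on the ball over which $p_i$ ranges, and use the symmetry of $\xi$.

The fraction in (2) is an odd $D$-Lipschitz function of $\xi$, bounded by $D$. For $n\ge2$, the Poincaré inequality on the sphere bounds its second moment by $D^2/(n-1)\le2D^2/n$. The case $n=1$ is immediate. □

The *gradient-based counterpart* uses $F_i(\mathbf p)$ in place of (2). It satisfies Lemma 1 with $\kappa=1$, and all upper bounds below cover both oracles.

## III. Gradient-Free Distributed NE Seeking

Choose integers $a_i,b_i\ge0$ such that
$$d_{ji}\le a_j+b_i\quad\text{for all }i,j, \tag{3}$$
and put $\tau_i=a_i+b_i$. Player $i$ commits to its actions $a_i$ rounds early and examines each profile $b_i$ rounds late. Starting from $z_{i,0}=0$, it uses
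$$z_{i,t+1}=\mathcal P_{\Omega_i}\big[z_{i,t}-\alpha_{i,t}(g_{i,t}+\lambda_tz_{i,t})\big],\qquad x_{i,k}=z_{i,(k-\tau_i)_+}. \tag{4}$$
Here $x_{i,k}$ is the action in round $k$, and $g_{i,t}=g^i_{\mu_t}(\mathbf x_t)$ is computed with fresh private randomness. Throughout, $\alpha_{i,t}>0$, $\lambda_t\ge0$, and $\mu_t\in(0,1)$ satisfies $\mu_tR\le D\min_i\alpha_{i,t}$.

> **Algorithm 1** NE seeking with announced actions (player $i$)
>
> **Initialize:** set $z_{i,0}=0$, and read any unannounced action as $0$.
>
> **Round $k\ge0$:** store and forward each new announcement, and play $x_{i,k}$. If $t=k-b_i\ge0$, compute $g_{i,t}$ and $z_{i,t+1}$, and announce $x_{i,t+1+\tau_i}=z_{i,t+1}$ to the out-neighbors.
>
> **Output:** $x_{i,k}$.

Each link carries at most $N$ tagged actions per round, comparable to the messages in [1]. In contrast to [1], the players buffer announcements, and the offsets use knowledge of the distances.

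**Remark 2.** Approximate agreement on the profile can be very misleading. Let two players on $[-1,1]^2$ share the cost $\psi(x_1+x_2)+\frac12\|\mathbf x\|^2$, where $\psi'(s)=\mathcal P_{[-1,1]}[s/\eta]$ and $0<\eta<1$. Then $D=2$, $\chi=1$ and $\mathbf x^\star=0$ for every $\eta$. At $\mathbf x=(\frac12,-\frac12)$, let player 1 underestimate $x_2$ by $\eta/2$, and let player 2 overestimate $x_1$ by $\eta/2$. Both see a zero partial derivative, although the estimation errors are arbitrarily small.

## IV. Convergence Analysis

We first show that the players agree exactly on every profile, and that the average lag needed for this is small.

**Theorem 1.** Suppose Assumption 1 and (3) hold. Then player $i$ knows $\mathbf x_t$ in round $t+b_i$, and knows $x_{i,k}$ before round $k$. The offsets can be chosen so that $\sum_i\tau_i\le2N\bar d$. They can also be chosen so that $\sum_i\sqrt{\tau_i}\le2N\sqrt{\tilde d}$.

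*Proof:* Use induction on $t$. If $t\le\tau_j$, then $x_{j,t}=0$. Otherwise, $x_{j,t}$ is computed in round $t-\tau_j-1+b_j=t-a_j-1$. By (3), it reaches player $i$ before round $t+b_i$.

For any node $o$, the choice $a_j=d_{jo}$, $b_i=d_{oi}$ satisfies (3). Averaged over $o$, the two sums are at most $2N\bar d$ and $2N\sqrt{\tilde d}$, respectively. □

The node $o$ has no special role while the algorithm runs.

Let $\mathbb E_t$ denote expectation given the randomness of steps $0,\dots,t-1$, which determines $\mathbf z_t$ and $\mathbf x_t$. Let $\mathbf p_t$ be the point of Lemma 1 built from $\mathbf x_t$ and $\mu_t$. Write
$$\mathbf G_t=\mathbb E_t[\mathbf g_t]=\mathbb E_t[F(\mathbf p_t)],\qquad e_t=\sum_i\big(\|z_{i,t}-x_{i,t}\|+\mu_tR\big).$$

**Lemma 2.** Suppose Assumptions 1–3 hold. If $\mathbf v\in\mathbf F(\mathbf y)$ and $\|v_i\|\le D$ for all $i$, then
$$\langle\mathbf G_t-\mathbf v,\mathbf z_t-\mathbf y\rangle\ge\mathbb E_t\langle F(\mathbf p_t)-\mathbf v,\mathbf p_t-\mathbf y\rangle-2De_t\ge\chi\|\mathbf z_t-\mathbf y\|^2-6De_t. \tag{5}$$

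*Proof:* We have $\sum_i\|p_{i,t}-z_{i,t}\|\le e_t$ and $\|F_i(\mathbf p_t)-v_i\|\le2D$, which gives the first inequality. For $\mathbf p,\mathbf z,\mathbf y\in\Omega$,
$$\big|\|\mathbf p-\mathbf y\|^2-\|\mathbf z-\mathbf y\|^2\big|\le2R\sum_i\|p_i-z_i\|. \tag{6}$$
The second inequality follows from Assumption 3, (6) and (1). □

No factor $1/\mu_t$ occurs in (5), and each player's lag is charged only to its own block. This is why the rates involve an average of the distances.

### A. Diminishing Step-Size

**Theorem 2.** Suppose Assumptions 1–3 hold, and let $\alpha_{i,t}=\alpha_t$.

1. Let $\alpha_t=(t+1)^{-\sigma_1}$ and $\lambda_t=(t+1)^{-\sigma_2}$, where $\sigma_1>\frac12$, $\sigma_2>0$ and $\sigma_1+\sigma_2<1$. Then $\mathbf x_k$ converges almost surely to the NE of least norm.
2. If the game is strictly monotone, the same holds with $\lambda_t=0$ whenever $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

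*Proof:* We use the following result [18]. If nonnegative adapted sequences satisfy $\mathbb E_tV_{t+1}\le V_t-U_t+w_t$ and $\sum_tw_t<\infty$, then almost surely $V_t$ converges and $\sum_tU_t<\infty$.

The increments of $\mathbf z_t$ are $O(\alpha_t)$ surely. Hence $e_t=O(\sum_{l=0}^{\max_i\tau_i}\alpha_{(t-l)_+})$. It follows that $e_t\to0$ and $\sum_t\alpha_te_t<\infty$. In particular, it suffices to prove convergence of $\mathbf z_t$.

1) Let $\mathbf y_t$ be an NE for the costs $f_i+\frac{\lambda_t}2\|x_i\|^2$, so that $-\lambda_t\mathbf y_t\in\mathbf F(\mathbf y_t)$. Monotonicity gives
$$\|\mathbf y_{t+1}-\mathbf y_t\|\le(1-\lambda_{t+1}/\lambda_t)\|\mathbf y_{t+1}\|=O(1/t).$$
It also gives $\|\mathbf y_t\|^2\le\langle\mathbf y_t,\mathbf x^\star\rangle$ for every NE $\mathbf x^\star$. By continuity of the costs, each cluster point of $\mathbf y_t$ is an NE and satisfies the same inequality. Adding the inequalities for two cluster points shows that they coincide. Hence $\mathbf y_t$ tends to the NE of least norm.

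For large $t$, Lemma 2 applies with $\mathbf v=-\lambda_t\mathbf y_t$. Put $V_t=\|\mathbf z_t-\mathbf y_t\|^2$. Since projections are non-expansive,
$$\mathbb E_t\|\mathbf z_{t+1}-\mathbf y_t\|^2\le(1-2\alpha_t\lambda_t)V_t+O(\alpha_te_t+\alpha_t^2).$$
Young's inequality with weight $\alpha_t\lambda_t$ yields
$$\mathbb E_tV_{t+1}\le(1-\alpha_t\lambda_t)V_t+O(\alpha_te_t+\alpha_t^2+t^{\sigma_1+\sigma_2-2}).$$
The remainder is summable and $\sum_t\alpha_t\lambda_t=\infty$. Thus $V_t\to0$ almost surely.

2) Put $V_t=\|\mathbf z_t-\mathbf x^\star\|^2$, and use the first inequality of (5) with $\mathbf v=0$. Almost surely, $V_t$ converges and
$$\sum_t\alpha_t\,\mathbb E_t\langle F(\mathbf p_t),\mathbf p_t-\mathbf x^\star\rangle<\infty .$$
For $\eta>0$, consider the pairs $(\mathbf p,\mathbf v)$ with $\mathbf v\in\mathbf F(\mathbf p)$, $\max_i\|v_i\|\le D$ and $\|\mathbf p-\mathbf x^\star\|\ge\eta$. They form a compact set, by continuity of the costs. By strict monotonicity, $\langle\mathbf v,\mathbf p-\mathbf x^\star\rangle$ is bounded away from zero on this set. Since $\|\mathbf p_t-\mathbf z_t\|\le e_t\to0$, a positive limit of $V_t$ would make the series diverge. □

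**Remark 3.** Theorem 2 can be used without any knowledge of the network. Take $\tau_i=0$, and let each player wait for all of $\mathbf x_t$ before performing step $t$. The iterates still obey (4). They therefore converge under arbitrary link changes and unbounded delays, provided each announcement eventually reaches everyone.

We now turn to rates. Let $\lambda_t=0$, $m_i=\kappa+\tau_i$ and $K=\sum_im_i$. Consider the step-sizes
$$\text{(a) }\alpha_{i,t}=\frac1{\chi(t+2)},\qquad\text{(b) }\alpha_{i,t}=\frac R{D\sqrt{m_i(t+1)}},\qquad\text{(c) }\alpha_{i,t}=\alpha .$$

**Lemma 3.** Under Assumptions 1–3 and any of these rules, $\mathbb E\|z_{i,t}-x_{i,t}\|\le4D\alpha_{i,t}m_i$. Consequently, $\mathbb Ee_t\le5D\sum_i\alpha_{i,t}m_i$.

*Proof:* Let $s=(t-\tau_i)_+$, $h=D\alpha_{i,s}$ and $u_l=(\mathbb E\|z_{i,s+l}-z_{i,s}\|^2)^{1/2}$. Non-expansiveness and Lemma 1 give
$$u_{l+1}^2\le u_l^2+2hu_l+\kappa h^2 .$$
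By induction, $u_l\le h(2l+\kappa)$. Thus $\mathbb E\|z_{i,t}-x_{i,t}\|\le2D\alpha_{i,s}m_i$.

Under rule (c), or when $\tau_i\le t/2$, we have $\alpha_{i,s}\le2\alpha_{i,t}$, and the claim follows. Otherwise $t+2\le2m_i$. Then the trivial bound $R$ is at most $4D\alpha_{i,t}m_i$, by (1) for rule (a) and directly for rule (b). □

**Theorem 3.** Suppose Assumptions 1–3 hold, and let $k\ge1$.

1. If $\chi>0$, rule (a) gives $\mathbb E\|\mathbf x_k-\mathbf x^\star\|^2\le77D^2K/(\chi^2k)$.
2. Rule (b) gives $\mathbb E\operatorname{Gap}(\bar{\mathbf x}_k)\le33DR\sum_i\sqrt{m_i/k}$, where $\bar{\mathbf x}_k=\frac1k\sum_{t<k}\mathbf x_t$.

With the respective offsets of Theorem 1, the gradient-free algorithm therefore satisfies
$$\mathbb E\|\mathbf x_k-\mathbf x^\star\|^2\le154\,\frac{ND^2(n+\bar d)}{\chi^2k},\qquad\mathbb E\operatorname{Gap}(\bar{\mathbf x}_k)\le66\,NDR\,\frac{\sqrt n+\sqrt{\tilde d}}{\sqrt k}. \tag{7}$$

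*Proof:* 1) Let $V_t=\mathbb E\|\mathbf z_t-\mathbf x^\star\|^2$, and write $\alpha_t$ for the common step-size. Lemmas 1–3 give
$$V_{t+1}\le(1-2\chi\alpha_t)V_t+12D\alpha_t\mathbb Ee_t+N\kappa D^2\alpha_t^2\le(1-2\chi\alpha_t)V_t+61D^2K\alpha_t^2. \tag{8}$$
Here $1-2\chi\alpha_t=t/(t+2)$. Multiplying by $(t+1)(t+2)$ and summing gives $V_k\le61D^2K/(\chi^2k)$. By (6), (1) and Lemma 3,
$$\mathbb E\|\mathbf x_k-\mathbf x^\star\|^2\le V_k+16D^2K\alpha_k/\chi, \tag{9}$$
which proves the claim.

2) For interior $\mathbf y$ and $\mathbf v\in\mathbf F(\mathbf y)$, monotonicity and the first inequality of (5) give
$$\langle\mathbf v,\mathbf x_t-\mathbf y\rangle\le\langle\mathbf g_t,\mathbf z_t-\mathbf y\rangle+\langle\mathbf G_t-\mathbf g_t,\mathbf z_t-\mathbf y\rangle+3De_t .$$
Sum over $t<k$, take the supremum over $\mathbf y$ and $\mathbf v$, and then take expectations. Put $A_i=DR\sqrt{m_ik}$, and note that $D^2m_i\sum_{t<k}\alpha_{i,t}\le2A_i$.

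For the first term, telescoping the projection inequality gives
$$\sum_{t<k}\langle g_{i,t},z_{i,t}-y_i\rangle\le\frac{R^2}{2\alpha_{i,k-1}}+\frac12\sum_{t<k}\alpha_{i,t}\|g_{i,t}\|^2 .$$
The right side has mean at most $\frac32A_i$.

In the second term, the part involving $\mathbf z_t$ has mean zero. The part involving $y_i$ is at most $R\|\sum_{t<k}(G_{i,t}-g_{i,t})\|$. Its mean is at most $A_i$, by orthogonality of martingale differences.

By Lemma 3, the third term contributes at most $30\sum_iA_i$. Dividing by $k$ completes the proof. □

### B. Constant Step-Size

**Theorem 4.** Suppose Assumptions 1–3 hold with $\chi>0$. Under rule (c) with $\alpha\le1/(2\chi)$, for $k\ge1$,
$$\mathbb E\|\mathbf x_k-\mathbf x^\star\|^2\le(1-2\chi\alpha)^kNR^2+47D^2K\alpha/\chi .$$

*Proof:* Inequalities (8) and (9) remain valid. Iterate the first and substitute the result into the second. □

**Remark 4.** Neither the admissible step-sizes nor the bound deteriorate as $\mu_t\to0$, in contrast to [1, Thm. 4].

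### C. Lower Bounds

A *$q$-query algorithm* lets each player make $q$ successive queries in $\Omega$ per round. A query by player $i$ at $\mathbf x$ returns the exact value $f_i(\mathbf x)$ and also $\nabla_{x_i}f_i(\mathbf x)$. The games constructed below are continuously differentiable, so this gradient exists. Messages, memory, shared randomness and measurable computation are unrestricted.

After rounds $0,\dots,k-1$, an output $\hat{\mathbf x}\in\Omega$ is formed, which may use the information of all players. Algorithm 1 belongs to this class with $q=2$.

**Theorem 5.** There are absolute constants $c,C>0$ with the following property. Let Assumption 1 hold, let $k,q\ge1$, and consider either of two cases.

1. *Scalar actions.* Here $n=1$, $S_1,\dots,S_L$ are disjoint sets of players, and $1\le r_l\le k$ are integers such that
$$|S_l|\ge Cqk^4B_l\log N,\qquad B_l=\max_{i\in S_l}\big|\{j\in S_l:d_{ji}<r_l\}\big| .$$
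Put $\Lambda_1=\sum_l|S_l|r_l$ and $\Lambda_2=\sum_l|S_l|\sqrt{r_l}$.
2. *Arbitrary networks.* Here $k\ge\max_{i,j}d_{ij}$ and $n\ge Cqk^4\log(2n)$. Put $\Lambda_1=N\bar d$ and $\Lambda_2=N\sqrt{\tilde d}$.

Then, for every $q$-query algorithm, there are two games satisfying Assumptions 2 and 3 for which, respectively,
$$\mathbb E\|\hat{\mathbf x}-\mathbf x^\star\|^2\ge c\,\frac{D^2\Lambda_1}{\chi^2k},\qquad\mathbb E\operatorname{Gap}(\hat{\mathbf x})\ge c\,\frac{DR\,\Lambda_2}{\sqrt k}.$$
The first game has any prescribed $D,\chi>0$. The second has $\chi=0$ and any prescribed $D,R>0$.

The proof hides random vectors in the costs. Sign vectors keep every player's Lipschitz constant bounded, but one exact measurement can reveal such a vector completely. The next lemma shows that a small Gaussian perturbation prevents this.

**Lemma 4.** Let $M\ge4$, $\delta\ge4$ and $0\le Q\le M$. Let $\mathbf u=\mathbf s+\boldsymbol\gamma/M$, where $\mathbf s$ is uniform on $\{\pm1\}^M$ and $\boldsymbol\gamma$ is an independent standard Gaussian vector. If $\mathbf x\in[-1,1]^M$ is determined by $Q$ adaptively chosen exact linear measurements of $\mathbf u$, then
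$$\Pr\big(|\langle\mathbf u,\mathbf x\rangle|>\delta,\ \|\boldsymbol\gamma\|\le2\sqrt M\big)\le2M^{2Q}e^{-\delta^2/(8M)} .$$

*Proof:* By the Gram–Schmidt process, padded with new directions if necessary, we may take the measurement directions orthonormal. Given $\mathbf s$ and the earlier answers, each answer is Gaussian with variance $M^{-2}$. So, given $\mathbf s$, the answer vector $\mathbf a$ has density at most $(M/\sqrt{2\pi})^Q$.

On the event in question, $\mathbf a\in[-2\sqrt M,2\sqrt M]^Q$. Moreover $|\langle\boldsymbol\gamma/M,\mathbf x\rangle|\le2$, so $|\langle\mathbf s,\mathbf x(\mathbf a)\rangle|>\delta/2$. For each fixed $\mathbf a$, Hoeffding's inequality shows that at most a fraction $2e^{-\delta^2/(8M)}$ of the sign vectors have this last property. Integrate over $\mathbf a$ and use $4M^{3/2}/\sqrt{2\pi}\le M^2$. □

We now construct a hard game for one group of players. Suppose the group owns $2M$ coordinates, each in $[-1,1]$, split into halves $H_0$ and $H_1$. Until the end of Lemma 5, vectors refer to these coordinates only.

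Let $T\ge2$ be even, $\delta=M/(256T^2)$ and $\chi\in\{0,1\}$. For $1\le j\le2T$, draw independent vectors $\mathbf u_j=\mathbf s_j+\boldsymbol\gamma_j/M$ as in Lemma 4, supported on $H_{j\bmod2}$. Define
$$\theta_l(\mathbf x)=\langle\mathbf u_l,\mathbf x\rangle-3l\delta,\qquad\Phi_j(\mathbf x)=\max_{\pi\in\Delta_j}\Big\{\sum_{l\le j}\pi_l\theta_l(\mathbf x)-\frac\delta2\|\pi\|^2\Big\}+\frac\chi2\|\mathbf x\|^2 .$$
The maximizer $\pi$ is unique, and $\Phi_j$ is convex with continuous gradient $\sum_l\pi_l\mathbf u_l+\chi\mathbf x$. If $\pi_l>0$, optimality gives $\theta_l-\theta_{l'}\ge\delta(\pi_l-\pi_{l'})>-\delta$ for all $l'\le j$. Hence
$$\theta_l(\mathbf x)\le\theta_{l'}(\mathbf x)-\delta\ \text{ for some }l'\le j\quad\Longrightarrow\quad\pi_l=0. \tag{10}$$

Let $E_0$ be the event that $\|\boldsymbol\gamma_j\|\le2\sqrt M$ for all $j$. Every member of the group has cost $\Phi=\Phi_{2T}$ on $E_0$, and cost $\frac\chi2\|\mathbf x\|^2$ otherwise. All partial derivatives are bounded by 3, Assumption 3 holds, and the equilibria are the minimizers of the common cost. The costs of players outside the group are independent of the $\mathbf u_j$.

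Say that the player–round pair $(l,s)$ *precedes* $(i,t)$ if $s+d_{li}\le t$. This relation is reflexive and transitive.

**Lemma 5.** Suppose each pair $(i,t)$, with $i$ in the group and $0\le t<k$, is assigned a stage in $\{1,\dots,T\}$ such that:

- (i) a pair of stage $j$ is preceded by no pair of higher stage;
- (ii) it is preceded by at most $P$ pairs of stage $j$;
- (iii) its player owns at most one coordinate of $H_{j\bmod2}$.

Let $M\ge4$ and $M\ge C_0qPT^4\log M$, where $C_0$ is a large absolute constant. Then, with probability at least $1/2$,
$$\|\hat{\mathbf x}-\mathbf x^\star\|^2\ge\frac M{10^4T}\ \text{ if }\chi=1,\qquad\operatorname{Gap}(\hat{\mathbf x})\ge\frac M{8\sqrt T}\ \text{ if }\chi=0 .$$

*Proof:* *Step 1: the last $T$ vectors stay hidden.* Condition on the algorithm's randomness and on the outside costs. Consider a modified run in which the group's queries of stage $j$ are answered using $\Phi_j$.

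Let $\mathbf x$ be a query of stage $j$ in this run. By (i), it is independent of $\mathbf u_l$ for $l>j$. Given $\mathbf u_1,\dots,\mathbf u_{j-1}$, answering a stage-$j$ query at $\mathbf x'$ requires only $\langle\mathbf u_j,\mathbf x'\rangle$ and, by (iii), at most one coordinate of $\mathbf u_j$. Simulating the preceding pairs in time order and using (ii), we find that $\mathbf x$ is determined by at most $Q=2qP$ adaptive linear measurements of $\mathbf u_j$. The output of the modified run is independent of $\mathbf u_l$ for $l>T$.

We require that
$$|\langle\mathbf u_l,\mathbf x\rangle|\le\delta\ \text{ for each stage-}j\text{ query and all }l\ge j,\qquad|\langle\mathbf u_l,\hat{\mathbf x}\rangle|\le\delta\ \text{ for }l>T. \tag{11}$$
By (ii), the group makes at most $MTQ$ queries. By Lemma 4, the probability that $E_0$ holds and a given inequality in (11) fails is at most
$$2M^{2Q}\exp\big(-M/(2^{19}T^4)\big). \tag{12}$$
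On $E_0$ and (11), property (10) shows that $\Phi$ and $\Phi_j$ have the same value and gradient at each stage-$j$ query. By induction over the queries, the true run then coincides with the modified run.

*Step 2: test directions.* Define, coordinatewise and with $\operatorname{sign}0=0$,
$$\boldsymbol\omega=\operatorname{sign}\sum_{j\le T}\mathbf s_j,\qquad\boldsymbol\omega'=\operatorname{sign}\sum_{j>T}\mathbf s_j .$$
Let $\nu$ be the expected absolute value of the average of $T/2$ independent signs. A sum of $h$ independent signs has expected absolute value at least $\sqrt{h/2}$ [20], so $T^{-1/2}\le\nu\le1$. By symmetry and independence, $\mathbb E\langle\mathbf s_j,\boldsymbol\omega\rangle=M\nu1_{j\le T}$ and $\mathbb E\langle\mathbf s_j,\boldsymbol\omega'\rangle=M\nu1_{j>T}$. We require that, for all $j$,
$$|\langle\mathbf u_j,\boldsymbol\omega\rangle-M\nu1_{j\le T}|\le\delta,\qquad|\langle\mathbf u_j,\boldsymbol\omega'\rangle-M\nu1_{j>T}|\le\delta. \tag{13}$$
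On $E_0$ the Gaussian parts contribute at most $2\le\delta/2$. Hoeffding's inequality over the coordinates therefore gives the failure bound (12) for each of these inequalities too.

There are at most $M^3$ inequalities in (11) and (13), and $\Pr(E_0^c)\le2Te^{-M/2}$. For large $C_0$, the events $E_0$, (11) and (13) hold together with probability at least $3/4$. By Markov's inequality, $\|\sum_{l>T}\mathbf s_l\|^2\le4TM$ with probability at least $3/4$. Assume from now on that all these events hold. Then $\|\sum_{l>T}\mathbf u_l\|\le3\sqrt{TM}$.

*Step 3: the case $\chi=1$.* Take $\mathbf y=-\frac\nu8(\boldsymbol\omega+\boldsymbol\omega')$. By (13),
$$\Phi(\mathbf x^\star)\le\Phi(\mathbf y)\le-\frac{M\nu^2}8+\frac\delta4+\frac{M\nu^2}{16}\le-\frac M{16T}+\frac\delta4 .$$
Also, $\Phi(\mathbf x^\star)\ge\langle\mathbf u_l,\mathbf x^\star\rangle-6T\delta-\delta/2$ for each $l$. Together with (11), this gives, for $l>T$,
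$$\langle\mathbf u_l,\hat{\mathbf x}-\mathbf x^\star\rangle\ge\frac M{16T}-8T\delta=\frac M{32T}.$$
Summing over $l>T$ and applying the Cauchy–Schwarz inequality gives $\|\hat{\mathbf x}-\mathbf x^\star\|\ge\frac1{96}\sqrt{M/T}$.

*Step 4: the case $\chi=0$.* Take the interior point $\mathbf y=-\frac12\boldsymbol\omega-\frac14\boldsymbol\omega'$. For $j\le T$, (13) gives
$$\theta_{T+1}(\mathbf y)-\theta_j(\mathbf y)\ge M\nu/4-2\delta-3T\delta\ge\delta .$$
By (10), $\nabla\Phi(\mathbf y)$ is a convex combination of the $\mathbf u_l$ with $l>T$. So (11) and (13) give $\langle\nabla\Phi(\mathbf y),\hat{\mathbf x}-\mathbf y\rangle\ge M\nu/4-2\delta\ge M/(8\sqrt T)$. □

*Proof of Theorem 5:* Let $\Omega_i=[-1,1]^n$. Place independent copies of the construction on disjoint groups, and give each remaining player the cost $\frac\chi2\|x_i\|^2$. The resulting game has $D=3\sqrt n$ and $R=2\sqrt n$. Both error measures are sums of nonnegative terms over the groups and the remaining players, so the expected errors from Lemma 5 add. Some realization of the game attains the resulting average. Rescaling actions and costs then gives the prescribed constants. It remains to choose the groups and stages.

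1) Use each $S_l$ as a group, dropping one player if its size is odd. Thus $M\ge|S_l|/3$. Give round $t$ the stage $1+\lfloor t/r_l\rfloor$. Conditions (i)–(iii) hold with $P=r_lB_l$ and $T=2\lceil k/r_l\rceil\le4k/r_l$. Since $PT^4\le256k^4B_l$, Lemma 5 applies when $C$ is large. The group contributes at least a constant times $|S_l|r_l/k$ to the expected squared error, or $|S_l|\sqrt{r_l/k}$ to the expected gap.

2) The groups are pairs $\{i,j\}$, with $M=n$. Player $i$ owns $H_1$ and player $j$ owns $H_0$. Put $\rho=d_{ij}+d_{ji}\le2k$. In round $t$, assign
$$\text{stage }2+2\lfloor t/\rho\rfloor\text{ to }i,\qquad\text{stage }1+2\lfloor(t+d_{ji})/\rho\rfloor\text{ to }j .$$
A message between the two players always arrives at a higher stage, which gives (i). Each stage belongs to one player and lasts at most $\rho$ rounds, which gives (ii) with $P=\rho$. Parity gives (iii).

Take $T=4+2\lfloor k/\rho\rfloor\le10k/\rho$. Lemma 5 applies when $C$ is large. The pair contributes at least a constant times $n\rho/k$ to the expected squared error, or $n\sqrt{\rho/k}$ to the expected gap.

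A uniformly random partition into $\lfloor N/2\rfloor$ pairs, with one player left over if $N$ is odd, contains any given pair with probability at least $1/N$. Hence some pairing has $\sum\rho\ge N\bar d$, and some pairing has $\sum\sqrt\rho\ge\frac12N\sqrt{\tilde d}$. □

**Remark 5.** Theorem 5 concerns problems whose total dimension is large relative to $k$. It does not exclude faster convergence as $k\to\infty$ with $N$ and $n$ fixed.

## V. Examples

### A. Network Topology

Take $n=1$, $q=2$ and unit latencies, as in [1].

*Subdivided trees.* Start from a tree of depth two in which every non-leaf node has $W$ children. Replace each edge by a bidirectional path of length $r\le k$. Then $N\ge W^2r$ and $\bar d\le4r$, while at most $3Wr$ nodes lie at distance less than $r$ from any node. For large $W$, Theorem 5-1) applies with $S_1=\mathcal V$ and $r_1=r$. Both bounds in (7) are then optimal up to absolute constants. These graphs are undirected, so they admit the weights required in [1].

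*Sparse graphs of small diameter.* Suppose the in-degrees are at most a constant $\Delta\ge2$ and the diameter is $O(\log N)$, as for bounded-degree expanders. With $S_1=\mathcal V$ and $r_1=\lfloor\frac12\log_\Delta N\rfloor$, we have $B_1\le\sqrt N$. For large $N$ and $r_1\le k\le N^{1/9}$, the optimal mean-square error has order $ND^2\log N/(\chi^2k)$.

*A clique with a tail.* Let $\lfloor\sqrt N\rfloor$ of the players form a bidirectional path attached to a clique on the rest. The diameter has order $\sqrt N$, but $\bar d\le3$. Up to a constant, (7) is the same as on a complete graph.

### B. Unequal Delays

Let $n=1$, and let each link $(j,i)$ of the complete graph have latency $\ell_j+\ell_i$, for arbitrary integers $1\le\ell_i\le k$. Take $S_l=\{i:2^l\le\ell_i<2^{l+1}\}$ and $r_l=2^l$, for $0\le l\le\log_2k$. Each non-empty set has $B_l=1$, and $\sum_l|S_l|r_l\ge\frac12\sum_i\ell_i$.

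Discarding the sets that are too small for Theorem 5 removes at most $2Cqk^5\log N$ from this sum. If $N\ge8Cqk^5\log N$, what remains is at least $\frac14\sum_i\ell_i\ge N\bar d/8$. Thus the mean-square rate of the gradient-free algorithm is optimal for every such profile of delays.

### C. Gradient-Free vs. Gradient-Based Algorithm

For the gradient-based counterpart, $\kappa=1$. Since $\bar d\ge\frac12$ and $\sqrt{\tilde d}\ge\frac12$, Theorem 3 matches Theorem 5-2) up to absolute constants. In the regime of Theorem 5-2), on **every** strongly connected network, the optimal mean-square error and the optimal gap are therefore
$$\Theta\Big(\frac{ND^2\,\bar d}{\chi^2k}\Big)\qquad\text{and}\qquad\Theta\Big(NDR\sqrt{\tilde d/k}\Big).$$
Replacing the gradient by two cost values changes the upper bounds only by adding $n$ to $\bar d$ or $\tilde d$.

## VI. Conclusions

Announcing actions in advance lets all players measure their costs around the same profile, while each pays only for its own distance from the others. This gives almost sure convergence in non-smooth merely monotone games, with rates governed by average network distances. In the regimes of Theorem 5, the rates are optimal for scalar actions on several families of networks, and for partial gradients on all networks. We have not determined whether the term $n$ in (7) is necessary with exact measurements, or whether (7) is optimal for scalar actions on graphs with large dense clusters.
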